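\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{remark}{\smallskip\noindent{\bf Remark:}}{\smallskip}

\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\g{\mathbf g}
\def\e{\mathbf e}
\def\bv{\mathbf v}
\def\bs{\mathbf s}
\def\bt{\mathbf t}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\I{\mathbb I}
\def\HHH{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\Large Spectrum of Random Kernel Matrices without Independence,\\ with Applications to Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
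\maketitle

\begin{abstract}
A kernel method sees its input through the kernel matrix, and its analysis usually depends on the large eigenvalues of that matrix. For $n$ independent subgaussian vectors in $\R^d$, Kasiviswanathan and Rudelson proved that the kernel matrix of a polynomial kernel of degree $p$ has spectral norm $O(d^pn)$, and announced the bound $O(d^p+d^{p/2}n)$.

In this paper, we show that Gaussian data is the worst subgaussian data, up to scaling by absolute constants. The comparison holds for every entire inner-product kernel with nonnegative Taylor coefficients and every unitarily invariant norm. Neither the coordinates nor the sample points have to be independent. For the polynomial kernel, we determine the order of the sum of the $m$ largest eigenvalues, for all $m$ and $n$ and with no logarithmic loss. The case $m=1$ gives the spectral norm $\Theta(d^p+d^{\lfloor p/2\rfloor}n)$. For the Gaussian kernel $\exp(-a\|\x-\y\|^2)$ with $a=\Theta(1/d)$, we show that all nondegenerate subgaussian datasets share one staircase of eigenvalues, with steps of height $\Theta(1+n/d^\ell)$. For points of norm about $\sqrt d$, we also show that the spectral norm becomes bounded at the sharp threshold $a=\log n/(2d)$.

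As an application, we strengthen the lower bounds on the noise needed to release kernel ridge regression coefficients without allowing reconstruction of a sensitive attribute.
\end{abstract}

\section{Introduction}
Kernel methods turn linear algorithms for regression, classification and dimension reduction into nonlinear ones, by replacing inner products with the values of a kernel function $\kappa$~\cite{SS}. On a sample $\x_1,\dots,\x_n\in\R^d$, such an algorithm works with the {\em kernel matrix} $(\kappa(\x_i,\x_{i'}))_{i,i'\le n}$. We write $K_p$ for this matrix when $\kappa$ is the polynomial kernel $(a\ip{\x}{\y}+b)^p$, and $K_g$ when $\kappa$ is the Gaussian kernel $\exp(-a\|\x-\y\|^2)$.

Kasiviswanathan and Rudelson~\cite{KR} studied these matrices for independent centered subgaussian vectors with $n\le\exp(cd)$. They proved that $\|K_p\|\le C^p|a|^pd^pn+2^{p+1}|b|^pn$ with probability $1-\exp(-cd)$. They also stated, without proof, that $d^pn$ can be lowered to $d^p+d^{p/2}n$, and noted that this is tight for even $p$. For vectors with independent coordinates, they proved that $\|K_g\|\le2$ with high probability when $a\ge(2+\delta)\log n/d$.

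In this paper, we drop independence, and we bound every partial sum of eigenvalues. Our assumption is that the data matrix $X$ with rows $\x_i$ is subgaussian as a single vector in $\R^{nd}$. This covers the setting of~\cite{KR}, as well as adaptively collected data and linear time series. We obtain three results.

The first is a comparison principle (Theorem~\ref{thm:compare}). Let $f$ be an entire function with nonnegative Taylor coefficients, and let $K_f(X)$ have entries $f(\ip{\x_i}{\x_{i'}})$. Let $G$ be a centered Gaussian matrix whose rows have a common covariance and may be correlated. If $X$ is subgaussian relative to $G$, then
\[
\E\,\Psi(K_f(X))\le\E\,\Psi(2K_f(CG))
\]
for every convex increasing function $\Psi$ of a unitarily invariant norm. The constant $C$ is absolute, and in particular it does not depend on $f$.

The second result gives the exact order for polynomial kernels (Theorem~\ref{thm:poly}). Fix $p$, and call the data {\em nondegenerate} if the average of $\|\x_i\|^2$ is $\Omega(d)$. Outside an event of probability $e^{-d}$, and simultaneously for all $m\le n$, the sum of the $m$ largest eigenvalues of $(\ip{\x_i}{\x_{i'}}^p)$ on nondegenerate data is
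\[
\Theta\Big(m\,d^p+n\max_{0\le k\le p/2}d^k\min\{m,d^{p-2k}\}\Big).
\]
The upper bound does not need nondegeneracy, and there is no restriction on $n$. For $m=1$ the formula reads $\Theta(d^p+d^{\lfloor p/2\rfloor}n)$, so for odd $p$ and large $n$ even the bound announced in~\cite{KR} is off by a factor $\sqrt d$. We also allow $p$ to grow. Our upper and lower bounds match up to a factor $C^p$ for all $p\le d$.

The third result concerns the Gaussian kernel (Theorem~\ref{thm:rbf}). For $a=\Theta(1/d)$ the largest eigenvalue has order $n$. We show that for every fixed $\ell\ge1$, the $m$th eigenvalue on nondegenerate data is
\[
\Theta(1+n/d^\ell)\qquad\mbox{whenever}\qquad(\ell+1)d^{\ell-1}\le m\le c\min\{n,d^\ell\}.
\]
For larger $a$, an elementary argument lowers the constant $2$ in the threshold of~\cite{KR} to the optimal value $1/2$, and replaces independence by a lower bound on the norms of the points.

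The main difficulty is that the norm of a kernel matrix is not a convex function of the data, so the known subgaussian comparison theorems do not apply to it. We write the features of the data as conditional expectations of Gaussian Hermite features, multiplied by powers of random bounded quadratic forms. We have no control over how these forms depend on the Gaussian matrix. However, they enter the kernel matrix only through a Hadamard product with a positive semidefinite matrix, and the effect of such a product can be bounded deterministically.

\paragraph{Applications.} In the privacy problem of~\cite{KR}, the vectors $\x_i$ are public, each individual has a sensitive bit $y_i$, and a curator publishes noisy kernel ridge regression coefficients. Ignoring the regularization parameter, it was shown there that noise $o(1/(d^pn))$ allows an attacker to recover almost all the bits for a polynomial kernel. Our bound raises this level to $o(1/(d^p+d^{\lfloor p/2\rfloor}n))$. For the Gaussian kernel with $a=\Theta(1/d)$, an analysis through the spectral norm tolerates only $o(1/n)$ noise. We show that the top $o(n)$ eigenvalues can be ignored when the bits are random. If $d^{\ell-1}\ll n\le d^\ell$ for a fixed $\ell$, a linear program then succeeds against noise $o(1)$.

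\subsection{Comparison with Related Work}
The asymptotic spectral theory of high-dimensional kernel matrices goes back to El Karoui~\cite{ElK} and Cheng and Singer~\cite{CS}. Extreme eigenvalues were studied by Fan and Montanari~\cite{FM} and by Kogan~\emph{et al.}~\cite{KNH}. These works obtain precise limits for restricted families of distributions. On the non-asymptotic side, Amini and Razaee~\cite{AR} proved concentration of kernel matrices around their means. Kaushik~\emph{et al.}~\cite{KRM} bounded the expected spectral norm of a general kernel matrix on i.i.d.\ points in terms of an auxiliary correlation matrix, up to logarithmic factors.

The work closest to ours is by Chen and Sanz-Alonso~\cite{CSA}. It builds on two recent advances. Van Handel~\cite{vH}, using an argument of Liu, showed that a subgaussian vector is dominated by a Gaussian vector in the convex order. Hua, Song and Tudose~\cite{HST}, in solving Talagrand's convexity problem, realized this domination by a coupling with uniformly log-concave conditional laws. Chen and Sanz-Alonso used this coupling to bound the moments of Hilbert-valued polynomials of a subgaussian vector by the Frobenius norm of the coefficients. Their Theorem~2.3 gives $\E\ip{T}{\x^{\otimes p}}^2\le C_p\,d^{\lfloor p/2\rfloor}\|T\|_F^2$. For independent points and fixed $p$, standard matrix concentration then bounds the expected norm of $K_p$ by $d^p+d^{\lfloor p/2\rfloor}n$ up to a logarithm. The exponent $\lfloor p/2\rfloor$, and the idea of applying the coupling to polynomials, should therefore be credited to them. Their inequality controls the top eigenvalue of the integral operator of the kernel. It does not give the decay of the other eigenvalues or a bound for dependent samples, and its constant has an unspecified dependence on $p$. These three points and the comparison principle are the main contributions of this paper.

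The staircase shape of kernel spectra is known for uniform data on the sphere and the hypercube~\cite{GMMM,Mis}, where the eigenfunctions are explicit. Related eigenvalue estimates appear in the study of kernel regression with independent coordinates~\cite{LRZ}, subgaussian designs~\cite{GLS}, and anisotropic Gaussian data~\cite{WL,KRM}. All of these works use independent samples. We are not aware of an earlier two-sided staircase estimate for arbitrary subgaussian vectors, even independent ones.

Several of our steps use known ideas. Stochastic integrals are combined with Caffarelli's theorem as in Song~\cite{Song} and in~\cite{HST}. The domination of a Hermite component by the whole polynomial is in the spirit of Kwapie\'n~\cite{Kw}. Lemma~\ref{lem:hermite} is an analogue, for Hermite features and with control of the degree, of Rudelson's norm bound for row products~\cite{Rud}. Reconstruction by linear programming is due to Dinur and Nissim~\cite{DN}.

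\section{Preliminaries}
\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$, and let $d_H$ be the Hamming distance. The singular values of a matrix $K$ are $s_1(K)\ge s_2(K)\ge\cdots$. Its spectral norm is $\|K\|=s_1(K)$, and its Ky Fan norms are $\|K\|_{(m)}=s_1(K)+\dots+s_m(K)$. We write $\preceq$ for the positive semidefinite order, $\circ$ for the entrywise (Hadamard) product, and $\I$ for the identity matrix. The rows of the matrices $X$ and $G$ are $\x_i$ and $\g_i$. For a random variable $\xi$, we set $\|\xi\|_{L^q}=(\E|\xi|^q)^{1/q}$. Logarithms are natural. The positive constants $C,c$ may vary between occurrences, and they are absolute unless we say otherwise.

\subsection{Background on Kernel Methods}
Let $M_p(X)$ be the $n\times n$ matrix with entries $\ip{\x_i}{\x_{i'}}^p$, so that $M_0(X)$ is the all-ones matrix. If $f(t)=\sum_pc_pt^p$, then $K_f(X)=\sum_pc_pM_p(X)$.

For vectors $P_1,\dots,P_n$ in a Hilbert space, $\Gram(P_i)$ denotes the matrix of their inner products. Its quadratic form is $\bv\mapsto\|\sum_iv_iP_i\|^2$. Consequently, for random vectors $P_i$ and a linear map $L$,
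\begin{equation}\label{eq:gram}
\Gram(\E P_i)\preceq\E\Gram(P_i),\qquad\Gram(LP_i)\preceq\|L\|^2\Gram(P_i).
\end{equation}
We also have $\Gram(P_i\otimes P_i')=\Gram(P_i)\circ\Gram(P_i')$.

\begin{definition}[Polynomial Feature Space]
Let $\HHH_p$ be the space of homogeneous polynomials of degree $p$ in $\theta\in\R^d$, with the inner product that makes the monomials $\theta^\alpha/\sqrt{\alpha!}$ orthonormal. Its dimension is $N_p=\binom{d+p-1}{p}$. The feature map is $\phi_p(\x)=\ip{\theta}{\x}^p/p!\in\HHH_p$.
\end{definition}
The sequence $N_p$ is nondecreasing, and $N_p\le\min\{d^p,(d+p)^p/p!\}$. Expanding in monomials gives $\ip{P}{\phi_p(\x)}=P(\x)$ for $P\in\HHH_p$, and hence
\begin{equation}\label{eq:feature}
M_p(X)=p!\,\Gram(\phi_p(\x_i)).
\end{equation}
Since the $\phi_p(\x)$ span $\HHH_p$, this also shows that the inner product is invariant under orthogonal changes of the variable $\theta$.

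\begin{claim}[Beauzamy, Bombieri, Enflo and Montgomery~\cite{BBEM}]\label{claim:product}
The multiplication map $\HHH_j\otimes\HHH_l\to\HHH_{j+l}$ has norm at most $\binom{j+l}{j}^{1/2}$. Moreover, $\|PP'\|\ge\|P\|\,\|P'\|$ for all $P\in\HHH_j$ and $P'\in\HHH_l$.
\end{claim}
The first assertion follows from the Cauchy--Schwarz inequality and the identity $\sum\gamma!/(\alpha!\beta!)=\binom{j+l}{j}$, where $|\gamma|=j+l$ and the sum is over $\alpha+\beta=\gamma$ with $|\alpha|=j$. The second is Bombieri's inequality in our normalization.

For a $d\times d$ matrix $S\succeq0$ with eigenvalues $\mu_1,\dots,\mu_d$, let $Q_k(S)=(\theta^\top S\theta/2)^k/k!\in\HHH_{2k}$. Diagonalizing $S$ gives
\[
\|Q_k(S)\|^2=\sum_{|\alpha|=k}\ \prod_{l=1}^d\binom{2\alpha_l}{\alpha_l}\Big(\frac{\mu_l}{2}\Big)^{2\alpha_l}.
\]
It follows that
\begin{equation}\label{eq:Q}
\|Q_k(S)\|\le\|Q_k(\Sigma)\|\quad\mbox{if }0\preceq S\preceq\Sigma,\qquad\mbox{and}\qquad\|Q_k(\I)\|^2\le N_k.
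\end{equation}

We measure the size of a kernel matrix by the following functionals.
\begin{definition}[Admissible Functional]
A function $\Psi$ from the positive semidefinite $n\times n$ matrices to $[0,\infty)$ is admissible if it is continuous and convex, and if $\Psi(K)\le\Psi(K')$ whenever $\|K\|_{(m)}\le\|K'\|_{(m)}$ for all $m\in[n]$.
\end{definition}
An admissible functional is monotone for $\preceq$. By Ky Fan's dominance theorem, every nonnegative convex nondecreasing function of a unitarily invariant norm is admissible. The next claim is classical; see Bapat and Sunder~\cite{BS}.

\begin{claim}\label{claim:schur}
If $H,B\succeq0$ and $B_{ii}\le w$ for all $i$, then $\Psi(H\circ B)\le\Psi(wH)$ for every admissible $\Psi$.
\end{claim}
\begin{proof}
For $K\succeq0$, the norm $\|K\|_{(m)}$ is the maximum of $\tr(PK)$ over $0\preceq P\preceq\I$ with $\tr P\le m$. For such a $P$, the Schur product theorem gives $0\preceq P\circ B\preceq\I\circ B\preceq w\I$, and clearly $\tr(P\circ B)\le wm$. Hence $\tr(P(H\circ B))=\tr((P\circ B)H)\le w\|H\|_{(m)}$.
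\end{proof}

\subsection{Background on Subgaussian Random Variables}
\begin{definition}[Subgaussian Vector and Dataset]
Let $G$ be a centered Gaussian vector in a Euclidean space. A random vector $X$ in that space is subgaussian relative to $G$ if $\E e^{\ip{\Theta}{X}}\le\E e^{\ip{\Theta}{G}}$ for all $\Theta$. It is $\sigma$-subgaussian if $\E e^{\ip{\Theta}{X}}\le e^{\sigma^2\ip{\Theta}{\Theta}/2}$ for all $\Theta$. We apply both notions to $n\times d$ matrices, with $\ip{\Theta}{X}=\tr(\Theta^\top X)$.
\end{definition}
Such a vector is centered. If the rows of $X$ are independent, centered, and have $\psi_2$-norm at most $L$, as in~\cite{KR}, then $X$ is $CL$-subgaussian~\cite{V}. More generally, $X$ is $\sigma$-subgaussian if each row is $\sigma$-subgaussian conditionally on the earlier rows. If $X$ is $\sigma$-subgaussian and $A$ is a fixed matrix, then $AX$ is $\sigma\|A\|$-subgaussian.

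We write $\z\le_{\rm cx}\z'$ if $\E\varphi(\z)\le\E\varphi(\z')$ for every convex function $\varphi$. We use the following structural results.

\begin{proposition}\label{prop:structure}
Let $\g$ be a standard Gaussian vector in $\R^D$, with law $\gamma$.
\begin{enumerate}
\item[a)] {\rm(\cite[Theorem 1.1]{vH})} There is an absolute constant $C_*$ such that every $1$-subgaussian vector $\z\in\R^D$ satisfies $\z\le_{\rm cx}C_*\g$.
\item[b)] {\rm(\cite[Proposition 3.3]{HST})} Suppose that $\z$ takes finitely many values and $\z\le_{\rm cx}\g/2$. Then there is a coupling with $\E[\g\mid\z]=\z$, in which each conditional law of $\g$ given $\z$ has a smooth positive log-concave density with respect to $\gamma$.
\item[c)] {\rm(\cite[Theorem 11]{Caf})} A probability measure with a log-concave density with respect to $\gamma$ is the image of $\gamma$ under a $1$-Lipschitz map.
\end{enumerate}
\end{proposition}

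We also use four concentration inequalities.

\begin{proposition}\label{prop:conc}
\begin{enumerate}
\item[a)] {\rm(\cite[Theorem 5.1]{Tropp})} Independent random vectors $\bv_i\in\R^N$ satisfy
\[
\E\Big\|\sum_i\bv_i\bv_i^\top\Big\|\le2\Big\|\sum_i\E\bv_i\bv_i^\top\Big\|+C\log(2N)\,\E\max_i\|\bv_i\|^2.
\]
\item[b)] {\rm(\cite[Corollary 2.2 and Lemma 2.5]{BBvH})} Let $Z$ be an $n_1\times n_2$ matrix with centered jointly Gaussian entries, and let ${\rm Cov}(Z)$ be the covariance matrix of these entries. Then
\[
(\E\|Z\|)^2\le C\big(\|\E ZZ^\top\|+\|\E Z^\top Z\|+\|{\rm Cov}(Z)\|\log^3(n_1+n_2)\big).
\]
\item[c)] {\rm(\cite[Theorem 2.2]{Pisier})} An integrable, locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\E F\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F\|\big\|_{L^q}$ for $q\ge1$.
\item[d)] {\rm(\cite[Theorem 2.1]{HKZ})} A $\sigma$-subgaussian vector $\z\in\R^d$ satisfies $\Pr[\|\z\|>\sigma(\sqrt d+\sqrt{2t})]\le e^{-t}$ for $t>0$.
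\end{enumerate}
\end{proposition}

\section{Largest Eigenvalues of Random Kernel Matrices}
In this section, we first reduce subgaussian kernel matrices to Gram matrices of Gaussian Hermite features. We then treat general inner-product kernels, the polynomial kernel, and the Gaussian kernel. Throughout, $j$ and $k$ are nonnegative integers.

We begin with an identity which shows that a subgaussian vector behaves, under a conditional expectation, like a Gaussian vector with a random bounded covariance correction.

\begin{lemma}\label{lem:rep}
Let $\z\in\R^D$ take finitely many values, and suppose that $\z\le_{\rm cx}\g/2$ for a standard Gaussian vector $\g$. Then $\z$, $\g$ and a random matrix $0\preceq S\preceq\I$ can be defined on one probability space so that
\begin{equation}\label{eq:rep}
e^{\ip{\omega}{\z}}=\E\Big[e^{\ip{\omega}{\g}-\|\omega\|^2/2}\,e^{\omega^\top S\omega/2}\;\Big|\;\z\Big]\qquad\mbox{for all }\omega\in\R^D.
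\end{equation}
\end{lemma}
\begin{proof}
Take the coupling of Proposition~\ref{prop:structure}b). By Proposition~\ref{prop:structure}c), the conditional law of $\g$ given $\z$ is the image of $\gamma$ under a $1$-Lipschitz map $T_\z$. We may therefore take $\g=T_\z(B_1)$, where $(B_t)$ is a standard Brownian motion independent of $\z$.

Condition on $\z$, and let $(P_t)$ be the heat semigroup. The martingale $P_{1-t}T_\z(B_t)$ starts at $\z$ and ends at $\g$. By It\^o's formula,
\[
\g=\z+\int_0^1J_t\,dB_t,\qquad J_t=\nabla P_{1-t}T_\z(B_t).
\]
The map $P_{1-t}T_\z$ is $1$-Lipschitz, so $\|J_t\|\le1$. Hence $S=\I-\int_0^1J_tJ_t^\top\,dt$ satisfies $0\preceq S\preceq\I$. The stochastic integral $\ip{\omega}{\g-\z}$ has the bounded quadratic variation $\omega^\top(\I-S)\omega$. By Novikov's criterion,
\[
\E\big[\exp\big(\ip{\omega}{\g-\z}-\omega^\top(\I-S)\omega/2\big)\;\big|\;\z\big]=1,
\]
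which is~\eqref{eq:rep}.
\end{proof}

Let $G$ be a centered Gaussian $n\times d$ matrix, each row of which has covariance $\Sigma$. The {\em Hermite feature} $h_j(\x)\in\HHH_j$ is the part of degree $j$ in $\theta$ of $\exp(\ip{\theta}{\x}-\theta^\top\Sigma\theta/2)$. Set
\[
H_j=\Gram(h_j(\g_i)),\qquad w_k=\|Q_k(\Sigma)\|^2.
\]
We apply Lemma~\ref{lem:rep} to the whole dataset at once, which is why no independence is needed.

\begin{lemma}\label{lem:reduce}
Let $X$ be subgaussian relative to $G$. For every $p\ge1$ and every admissible $\Psi$,
\[
\E\,\Psi(M_p(X))\le\max_{j+2k=p}\E\,\Psi\big(C^p\,p!\,w_kH_j\big).
\]
\end{lemma}
\begin{proof}
Write $G=A\g$, where $A:\R^D\to\R^{n\times d}$ is linear and injective and $\g$ is standard Gaussian. The $i$th row of $A\g$ is $A_i\g$, for a $d\times D$ matrix $A_i$ with $A_iA_i^\top=\Sigma$. If $\Theta$ is orthogonal to the range of $A$, then $\E e^{t\ip{\Theta}{X}}\le1$ for all $t\in\R$, so $\ip{\Theta}{X}=0$ almost surely. Hence $X=A\z$ for a random vector $\z$. This vector is $1$-subgaussian, because the adjoint of $A$ is onto.

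Choose an increasing sequence of finite $\sigma$-fields $\mathcal F_\nu$ generating $\sigma(\z)$, and let $\z_\nu=\E[\z\mid\mathcal F_\nu]$. Then $\z_\nu\to\z$ almost surely. Also $\z_\nu\le_{\rm cx}\z\le_{\rm cx}C_*\g$, by Jensen's inequality and Proposition~\ref{prop:structure}a). By Fatou's lemma, it suffices to prove the bound for $A\z_\nu$.

Apply Lemma~\ref{lem:rep} to $\z_\nu/(2C_*)$. Put $\y_i=A_i\z_\nu/(2C_*)$ and $S_i=A_iSA_i^\top$, so that $0\preceq S_i\preceq\Sigma$. Substitute $\omega=A_i^\top\theta$ in~\eqref{eq:rep}, and compare the terms of degree $p$ in $\theta$. This is allowed because $S$ is bounded and $\|\g\|$ has all exponential moments. We get
\begin{equation}\label{eq:wick}
\phi_p(\y_i)=\sum_{j+2k=p}\E\big[h_j(\g_i)\,Q_k(S_i)\;\big|\;\z_\nu\big]\qquad\mbox{for all }i\in[n].
\end{equation}
Let $B_k=\Gram(Q_k(S_i))$. By Claim~\ref{claim:product} and~\eqref{eq:gram},
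\[
\Gram\big(h_j(\g_i)Q_k(S_i)\big)\preceq2^p\,H_j\circ B_k.
\]
The sum in~\eqref{eq:wick} has $r=\lfloor p/2\rfloor+1$ terms, and $r^2\le2^p$. Writing it as $r$ times an average and using~\eqref{eq:gram} and~\eqref{eq:feature}, we obtain
\[
M_p(A\z_\nu)\preceq\frac1r\sum_{j+2k=p}\E\big[(16C_*^2)^p\,p!\,H_j\circ B_k\;\big|\;\z_\nu\big].
\]
By monotonicity and Jensen's inequality, $\E\Psi(M_p(A\z_\nu))$ is at most the largest of the quantities $\E\Psi((16C_*^2)^pp!\,H_j\circ B_k)$. The diagonal entries of $B_k$ are at most $w_k$ by~\eqref{eq:Q}. Claim~\ref{claim:schur}, applied to each outcome, completes the proof.
\end{proof}

\paragraph{Inner-Product Kernels.} To obtain the comparison principle, we show that each matrix on the right side of Lemma~\ref{lem:reduce} is dominated by the Gaussian kernel matrix $M_p(G)$. All losses are exponential in the degree, so they can be absorbed by rescaling the data.

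\begin{theorem}\label{thm:compare}
Let $G$ be a centered Gaussian $n\times d$ matrix whose rows have a common covariance and are arbitrarily correlated. Let $X$ be subgaussian relative to $G$, and let $f(t)=\sum_{p\ge0}c_pt^p$ be entire with all $c_p\ge0$. Then for every admissible $\Psi$,
\[
\E\,\Psi(K_f(X))\le\E\,\Psi(2K_f(CG)),
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Fix $p\ge1$. Let $G'$ be an independent copy of $G$, and let $\vartheta$ be an independent uniform angle in $[0,\pi]$. The matrix $\tilde G=G\cos\vartheta+G'\sin\vartheta$ has the law of $G$. With $t=\cos\vartheta$,
\[
\E_{G'}e^{\ip{\theta}{\tilde\g_i}}=e^{\ip{t\theta}{\g_i}-t^2\theta^\top\Sigma\theta/2}\,e^{\theta^\top\Sigma\theta/2}.
\]
Fix $G$ and $\bv\in\R^n$. Taking the terms of degree $p$ gives
\[
\E_{G'}\sum_iv_i\phi_p(\tilde\g_i)=F(t):=\sum_{j+2k=p}t^jF_j,\qquad F_j=Q_k(\Sigma)\sum_iv_ih_j(\g_i).
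\]
Expand $F=\sum_{l\le p}a_lT_l$ in Chebyshev polynomials, with $a_l\in\HHH_p$. Since $T_l(\cos\vartheta)=\cos l\vartheta$, we have $\sum_l\|a_l\|^2\le2\,\E_\vartheta\|F(\cos\vartheta)\|^2$. The recursion $T_{l+1}=2tT_l-T_{l-1}$ shows that the coefficients of $T_l$ are at most $3^l$ in absolute value. Therefore
\[
\|F_j\|^2\le\Big(\sum_{l\le p}9^l\Big)\sum_{l\le p}\|a_l\|^2\le27^p\,\E_\vartheta\|F(\cos\vartheta)\|^2\le\frac{27^p}{p!}\,\E\big[\bv^\top M_p(\tilde G)\bv\;\big|\;G\big].
\]
By Claim~\ref{claim:product}, $\|F_j\|^2\ge w_k\,\bv^\top H_j\bv$. Hence $p!\,w_kH_j\preceq27^p\,\E[M_p(\tilde G)\mid G]$. Lemma~\ref{lem:reduce} and Jensen's inequality now give an absolute constant $C_1$ such that, for every admissible $\Psi$,
\begin{equation}\label{eq:mono}
\E\,\Psi(M_p(X))\le\E\,\Psi(C_1^pM_p(G)).
\end{equation}
This also holds trivially for $p=0$.

Finally, $K_f(X)$ is the average of the matrices $2^{p+1}c_pM_p(X)$ with weights $2^{-p-1}$. By convexity, continuity, and~\eqref{eq:mono} applied to $\Psi(2^{p+1}c_p\,\cdot)$,
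\[
\E\,\Psi(K_f(X))\le\sum_{p\ge0}2^{-p-1}\,\E\,\Psi\big(2c_p(2C_1)^pM_p(G)\big).
\]
Each matrix on the right is at most $2K_f(\sqrt{2C_1}\,G)$ in the order $\preceq$, and the theorem follows.
\end{proof}

\begin{remark}
Proposition~\ref{prop:structure}a) cannot be applied directly, even to the spectral norm, because $X\mapsto\|M_3(X)\|$ is not within an absolute constant factor of any convex function. To see this, index $n=4^r$ rows by pairs $\bs,\bt\in\{\pm1\}^r$, where $r\ge3$. Let $X_1,X_2,X_3$ have the rows $\bs$, $\bt$ and $r^{-1/6}\bs\otimes\bt$, placed in three orthogonal blocks of coordinates. The nonzero Fourier coefficients of $(s_1+\dots+s_r)^3$ are $3r-2$ and $6$, so $\|M_3(X_l)\|\le9rn$ for $l=1,2,3$. On the other hand, $M_3(X_1+X_2+X_3)\succeq M_1(X_1)\circ M_1(X_2)\circ M_1(X_3)$. The last matrix has average entry $r^{5/3}$, and hence norm at least $r^{5/3}n$.
\end{remark}

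\paragraph{Polynomial Kernel.} From now on $G$ has independent standard Gaussian entries, so $\Sigma=\I$. The coordinates of $h_j(\g_i)$ are then the orthonormal Hermite polynomials of degree $j$, and their matrix of second moments is the identity. Proposition~\ref{prop:conc}a) bounds $\|H_j\|$ up to a logarithm. To remove the logarithm, we use that bound in degree $j-1$, where there is a spare factor of $d$, and treat the last degree as a Gaussian matrix.

\begin{lemma}\label{lem:hermite}
For all $j\ge0$ and $q\ge1$, we have $\big\|\|H_j\|\big\|_{L^q}\le C^j\big(n+(d+jq)^j/j!\big)$.
\end{lemma}
\begin{proof}
Since $\|H_0\|=n$, we may assume that $j\ge1$. Put
\[
D=d+jq+\log n,\qquad T=n+D^j/j!,\qquad R=\max_i\|h_{j-1}(\g_i)\|^2.
\]
As $(\log n)^j/j!\le n$, it suffices to prove the bound $C^jT$.

We first estimate $R$. For a standard Gaussian vector $\g'$ we have $h_l(\x)=\E\phi_l(\x+\mathrm i\g')$, and $\|\phi_l(\z)\|^2=\|\z\|^{2l}/l!$ also for complex $\z$. Hence $R\le\E[\xi^{j-1}\mid G]/(j-1)!$, where $\xi$ is a maximum of $n$ chi-square variables with $2d$ degrees of freedom. Each of these has $s$th moment $2^s\Gamma(d+s)/\Gamma(d)\le(2(d+s))^s$. Taking $s=jq+\log n$ gives $\|\xi\|_{L^s}\le2eD$, and so
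\begin{equation}\label{eq:R}
\|R\|_{L^q}\le(2eD)^{j-1}/(j-1)!\le C^jD^{j-1}/j!.
\end{equation}
Since $\log(2N_{j-1})\le jd$, Proposition~\ref{prop:conc}a) yields
\begin{equation}\label{eq:previous}
\E\|H_{j-1}\|\le2n+Cjd\,\E R\le C^jT.
\end{equation}

Let $F=\|H_j\|^{1/2}$, which is the norm of the matrix with rows $h_j(\g_i)$. We next bound $\E F$. Write $G=(G'+G'')/\sqrt2$, with independent standard Gaussian matrices $G'$ and $G''$. Then
\[
\E\Big[e^{\ip{\theta}{s\g_i'+t\g_i''}-(s^2+t^2)\|\theta\|^2/2}\;\Big|\;G\Big]=\sum_{l\ge0}\Big(\frac{s+t}{\sqrt2}\Big)^lh_l(\g_i).
\]
The coefficient of $st^{j-1}$ gives $\E[h_1(\g_i')h_{j-1}(\g_i'')\mid G]=j2^{-j/2}h_j(\g_i)$. Let $\bv_i=h_{j-1}(\g_i'')$, and let $Z$ be the matrix with rows $\g_i'\otimes\bv_i$. By Claim~\ref{claim:product} and Jensen's inequality, $\E F\le2^{j/2}\E\|Z\|$.

Conditionally on $G''$, the matrix $Z$ is centered Gaussian, has at most $d^j$ columns, and satisfies
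\[
\E ZZ^\top=d\,\diag(\|\bv_i\|^2),\qquad\E Z^\top Z=\I\otimes\sum_i\bv_i\bv_i^\top,\qquad\|{\rm Cov}(Z)\|=\max_i\|\bv_i\|^2.
\]
Apply Proposition~\ref{prop:conc}b) and average over $G''$, which has the law of $G$. This gives
\[
(\E\|Z\|)^2\le C\Big(\E\|H_{j-1}\|+\big(d+\log^3(n+d^j)\big)\E R\Big).
\]
From $y^3\le6e^y$ we get $\log^3(n+d^j)\le6j^3(n^{1/j}+d)$. Moreover, $(n^{1/j}+d)D^{j-1}\le n+2D^j$. Together with~\eqref{eq:R} and~\eqref{eq:previous}, this shows that $(\E F)^2\le C^jT$.

It remains to bound the fluctuations of $F$. The derivative of $h_j$ at $\x$ in the direction $\y$ is $\ip{\theta}{\y}h_{j-1}(\x)$. By Claim~\ref{claim:product}, its norm is at most $\sqrt j\,\|\y\|\,\|h_{j-1}(\x)\|$. The spectral norm is at most the Frobenius norm, so $\|\nabla F\|^2\le jR$ almost everywhere. Proposition~\ref{prop:conc}c),~\eqref{eq:R} and $jq\le D$ give
\[
\|F-\E F\|_{L^{2q}}^2\le Cqj\,\|R\|_{L^q}\le C^jT.
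\]
Hence $\|F^2\|_{L^q}\le C^jT$.
\end{proof}

We can now state the bounds for polynomial kernels. Define
\[
W_p(m)=p!\max_{j+2k=p}N_k\min\{m,N_j\}.
\]
For fixed $p$, this has the order of $\max_kd^k\min\{m,d^{p-2k}\}$.

\begin{theorem}\label{thm:poly}
Let $X$ be a $\sigma$-subgaussian $n\times d$ matrix, and let $u\ge0$. There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}
\item[a)] With probability at least $1-e^{-u}$, simultaneously for all $p\ge1$ and $m\in[n]$,
\[
\|M_p(X)\|_{(m)}\le(C_0\sigma^2)^p\big(m(d+u)^p+nW_p(m)\big).
\]
\item[b)] On the same event, for all $p\ge1$ and $a,b\in\R$, the matrix $K_p$ with entries $(a\ip{\x_i}{\x_{i'}}+b)^p$ satisfies
\[
\|K_p\|\le(2\tau)^p(d+u)^p+2^{p+1}n\,\max\{|b|,p\tau\}^{p\bmod2}\,\max\{b^2,p(d+p)\tau^2\}^{\lfloor p/2\rfloor},
\]
where $\tau=C_0\sigma^2|a|$.
\item[c)] Conversely, every dataset with $\frac1n\sum_i\|\x_i\|^2\ge\rho d$, where $\rho>0$, satisfies
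\[
\|M_p(X)\|_{(m)}\ge(\rho/16)^p\big(md^p+nW_p(m)\big)\qquad\mbox{for all }1\le p\le d\mbox{ and }m\in[n].
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For Part a), we may assume by scaling that $\sigma=1$. Fix $p$, and put $q=1+u/p$ and $b_m=m(d+u)^p+nW_p(m)$. We use the admissible functional
\[
\Psi(K)=\max_{m\in[n]}\big(\|K\|_{(m)}/b_m\big)^q.
\]
Let $j+2k=p$. Since $p^k/k!\le e^p$,
\[
\frac{p!}{j!}N_k\le\frac{p^{2k}(d+p)^k}{k!}\le e^p(d+p)^{2k}.
\]
Since also $jq\le p+u$, we get, for every $m$,
\begin{align*}
p!\,N_k\min\{m,N_j\}\Big(n+\frac{(d+jq)^j}{j!}\Big)
&\le nW_p(m)+e^p\min\{m,N_p\}(d+u+p)^p\\
&\le nW_p(m)+(2e)^p\big(m(d+u)^p+e^pW_p(m)\big)\le C^pb_m.
\end{align*}
The second line uses $p^p\le e^pp!$ and $p!\min\{m,N_p\}\le W_p(m)$.

The rank of $H_j$ is at most $N_j$, so $\|H_j\|_{(m)}\le\min\{m,N_j\}\|H_j\|$. By~\eqref{eq:Q}, $w_k\le N_k$. Therefore
\[
\max_m\frac{\|p!\,w_kH_j\|_{(m)}}{b_m}\le\frac{C^p\,\|H_j\|}{n+(d+jq)^j/j!}.
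\]
Lemmas~\ref{lem:reduce} and~\ref{lem:hermite} now give $\E\Psi(M_p(X))\le C^{pq}$. By Markov's inequality, the probability that $\|M_p(X)\|_{(m)}>(eC)^pb_m$ for some $m$ is at most $e^{-pq}=e^{-p-u}$. Summing over $p\ge1$ proves Part a).

For Part b), expand $K_p=\sum_l\binom pla^lb^{p-l}M_l(X)$. For $l\le p$,
\[
W_l(1)=l!\,N_{\lfloor l/2\rfloor}\le p^{l\bmod2}\big(p(d+p)\big)^{\lfloor l/2\rfloor}.
\]
Put $U=\max\{|b|,p\tau\}$ and $V=\max\{b^2,p(d+p)\tau^2\}$, so that $U^2\le V$. Grouping the factors in pairs gives $|b|^{p-l}\tau^lW_l(1)\le U^{p\bmod2}V^{\lfloor p/2\rfloor}$ for every $l$. The bound in Part a) is trivially true in degree $0$, and we obtain
\[
\|K_p\|\le\big(|b|+\tau(d+u)\big)^p+2^pn\,U^{p\bmod2}V^{\lfloor p/2\rfloor}.
\]
The first term is at most $2^p|b|^p+(2\tau)^p(d+u)^p$, and $|b|^p\le U^{p\bmod2}V^{\lfloor p/2\rfloor}$. This proves Part b).

For Part c), note that a positive semidefinite matrix $K$ of rank at most $N$ satisfies
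\begin{equation}\label{eq:rank}
\|K\|_{(m)}\ge\frac{\min\{m,N\}}{N}\tr K.
\end{equation}
By Jensen's inequality, $\sum_i\|\x_i\|^{2p}\ge n(\rho d)^p$. Taking $N=n$ in~\eqref{eq:rank} gives $\|M_p(X)\|_{(m)}\ge m(\rho d)^p$.

Now fix $j+2k=p$, and let $L:\HHH_j\to\HHH_p$ be multiplication by $Q_k(\I)$. By Claim~\ref{claim:product} and~\eqref{eq:Q}, $\|L\|^2\le2^pN_k$. The identity $\ip{P}{\phi_p(\x)}=P(\x)$ shows that the adjoint satisfies
\[
L^*\phi_p(\x)=\frac{\|\x\|^{2k}}{2^kk!}\,\phi_j(\x).
\]
Thus $\Gram(L^*\phi_p(\x_i))$ has rank at most $N_j$ and trace $\sum_i\|\x_i\|^{2p}/(4^kk!^2j!)$. By~\eqref{eq:gram}, it is at most $2^pN_kM_p(X)/p!$ in the order $\preceq$. Using~\eqref{eq:rank}, and then $N_l\le(2d)^l/l!$ for $l\le d$, we get
\[
\|M_p(X)\|_{(m)}\ge\frac{p!\min\{m,N_j\}}{2^pN_kN_j}\cdot\frac{n(\rho d)^p}{4^kk!^2j!}\ge(\rho/8)^p\,n\,p!\,N_k\min\{m,N_j\}.
\]
Maximize over $j$ and $k$, and average the two lower bounds.
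\end{proof}

\begin{remark}
With $u=d$ and $p\le d$, Parts a) and c) differ by a factor of at most $(C\sigma^2/\rho)^p$. So every unitarily invariant norm of $M_p(X)$ has the same order on all nondegenerate subgaussian datasets. The dependence on $u$ is also of the right order, since $\|M_p(G)\|\ge\|\g_1\|^{2p}\ge(cu)^p$ with probability at least $e^{-u}$ for $u\ge1$. For $a,b\ge0$ we have $K_p\succeq a^lb^{p-l}M_l(X)$, and the choices $l=0,p-1,p$ show that Part b) is tight in the same sense. For $p\le d$, Part b) contains the bound of~\cite[Theorem 3.2]{KR}.\footnote{In the remaining range of that theorem, $p>d$ and $n\le\exp(cd)$, the factor $n$ is at most $C^p$ and can be absorbed in the constant.} We have not optimized the base $C_0$.
\end{remark}

\paragraph{Gaussian Kernel.} Up to a diagonal scaling, $K_g$ is a series in the matrices $M_p(X)$. For $a=\Theta(1/d)$, the terms of low degree have low rank, and Theorem~\ref{thm:poly} controls the others. Here we need the Ky Fan norms with $m>1$, since a term of high degree may still have a few very large eigenvalues. For larger $a$, we bound the row sums of $K_g$, using the fact that a subgaussian dataset cannot have many points clustered far from the origin.

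\begin{theorem}\label{thm:rbf}
Let $X$ be a $\sigma$-subgaussian $n\times d$ matrix with $\sigma\ge1$, and let $K_g$ have entries $\exp(-a\|\x_i-\x_{i'}\|^2)$, where $a>0$.
\begin{enumerate}
\item[a)] Fix an integer $\ell\ge1$ and numbers $A\ge1$ and $\rho>0$. There are $c,C>0$, depending only on $\ell,A,\rho,\sigma$, such that the following holds with probability at least $1-e^{-d}$. For every $a\in[1/(Ad),A/d]$,
\[
s_m(K_g)\le C(1+n/d^\ell)\qquad\mbox{for }(\ell+1)d^{\ell-1}\le m\le n.
\]
If in addition $\frac1n\sum_i\|\x_i\|^2\ge\rho d$, then
\[
s_m(K_g)\ge c(1+n/d^\ell)\qquad\mbox{for }1\le m\le c\min\{n,d^\ell\}.
\]
\item[b)] Fix $\delta>0$. There are $\epsilon,c,C>0$, depending only on $\delta$ and $\sigma$, such that for $2\le n\le e^{cd}$ the following holds with probability at least $1-e^{-cd}$. If $\min_i\|\x_i\|\ge(1-\epsilon)\sqrt d$ and $a\ge(\frac12+\delta)\frac{\log n}{d}$, then
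\[
\|K_g\|\le\lfloor\sigma^2\rfloor+Cn^{-c}.
\]
If the rows of $X$ are independent, the right side can be replaced by $1+n^{-\delta}$.
\item[c)] Let $0<\delta<1/2$. If $\frac1n\sum_i\|\x_i\|^2\le(1+\delta)d$ and $a\le(\frac12-\delta)\frac{\log n}{d}$, then $\|K_g\|\ge n^\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For Part a), we work on the event of Theorem~\ref{thm:poly}a) with $u=d$, and we let constants depend on $\ell,A,\rho,\sigma$. With $\Delta=\diag(e^{-a\|\x_i\|^2})\preceq\I$,
\begin{equation}\label{eq:series}
K_g=\Delta\Big(\sum_{p\ge0}\frac{(2a)^p}{p!}M_p(X)\Big)\Delta.
\end{equation}
Put $m_0=d^{\ell-1}$ and $B=2AC_0\sigma^2$. The terms with $p<\ell$ have total rank at most $\ell m_0$. Let $E$ be the sum of the other terms inside the parentheses. For $(\ell+1)m_0\le m\le n$, Weyl's inequality and $N_l\le d^l$ give
\[
s_m(K_g)\le s_{m_0}(E)\le\frac{\|E\|_{(m_0)}}{m_0}\le\sum_{p\ge\ell}B^p\Big(\frac{2^p}{p!}+n\max_{j+2k=p}d^{k-p}\min\{1,d^{j-\ell+1}\}\Big).
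\]
Consider the expression under the maximum. If $k=0$, it is at most $d^{-p}\le d^{-\ell}$. If $k\ge1$, it is at most $d^{-k-\ell+1}\le d^{-\ell}$. It is also always at most $d^{-p/2}$. Therefore
\[
s_m(K_g)\le e^{2B}+\frac n{d^\ell}\sum_{p<2\ell}B^p+n\sum_{p\ge2\ell}\Big(\frac B{\sqrt d}\Big)^p.
\]
This is at most $C(1+n/d^\ell)$ when $d\ge4B^2$. For $d<4B^2$, the same bound follows from $\|K_g\|\le n$.

We now prove the lower bound. Theorem~\ref{thm:poly}a) with $p=2$ and $m=n$ gives $\sum_i\|\x_i\|^4\le Cnd^2$. Hence, for a large enough constant $L$, the set $J=\{i:\|\x_i\|^2\le Ld\}$ satisfies $\sum_{i\in J}\|\x_i\|^2\ge\rho nd/2$. Let $M$ be obtained from $M_\ell(X)$ by setting the rows and columns outside $J$ to zero. Its rank is at most $r=\min\{n,d^\ell\}$, and $\tr M\ge n(\rho d/2)^\ell$ by Jensen's inequality.

Let $1\le m\le cr$, which forces $d^\ell\ge1/c$. Since $W_\ell(m)\le\ell!\max\{m,d^{\ell-1}\}$,
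\[
\|M\|_{(m)}\le C\big(md^\ell+nm+nd^{\ell-1}\big)\le C\big(2c+c^{1/\ell}\big)nd^\ell\le\tfrac12\tr M,
\]
provided that $c$ is small enough. The remaining eigenvalues thus carry at least half of the trace. At most $r$ of them are nonzero, and each is at most $s_m(M)$. Consequently,
\[
s_m(M)\ge\frac{\tr M}{2r}\ge\tfrac12(\rho/2)^\ell\max\{n,d^\ell\}.
\]
All terms in~\eqref{eq:series} are positive semidefinite, and $\Delta_{ii}\ge e^{-AL}$ for $i\in J$. So $s_m(K_g)\ge e^{-2AL}(2a)^\ell s_m(M)/\ell!$, and Part a) follows after decreasing $c$.

For Part b), the value of $\epsilon$ is chosen below, and we take $c\le\epsilon^2/8$. Then $2n\le n^2\le e^{\epsilon^2d/4}$. For a set $J\subseteq[n]$ of size $m$, the vector $m^{-1/2}\sum_{i\in J}\x_i$ is $\sigma$-subgaussian. Apply Proposition~\ref{prop:conc}d) with $t=m\epsilon^2d/2$. Outside an event of probability at most $\sum_{m\ge1}n^me^{-m\epsilon^2d/2}\le e^{-\epsilon^2d/4}$, all nonempty sets $J$ satisfy
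\[
\Big\|\frac1{|J|}\sum_{i\in J}\x_i\Big\|\le\eta_{|J|},\qquad\mbox{where }\eta_m=\sigma\sqrt d\,(m^{-1/2}+\epsilon).
\]
Put $r=(1-\epsilon)\sqrt d$ and fix $i$. Let $t_1\le\dots\le t_n$ be the squared distances from $\x_i$ to all the points, including $\x_i$ itself. If $\eta_m\le r$, then averaging over the $m$ nearest points and using $\|\x_i\|\ge r$ gives
\begin{equation}\label{eq:distance}
t_m\ge\|\x_i\|^2+r^2-2\|\x_i\|\eta_m\ge2r(r-\eta_m)=2d(1-\epsilon)\Big(1-\epsilon-\sigma\epsilon-\frac\sigma{\sqrt m}\Big).
\end{equation}
Let $\zeta=(1+\delta)/(\frac12+\delta)$, so that $\zeta<2$. Choose $\epsilon$ and $c_1$ small and $m_1$ large, so that the right side of~\eqref{eq:distance} is at least $c_1d$ for all integers $m>\sigma^2$, and at least $\zeta d$ for all $m\ge m_1$. The $i$th row sum of $K_g$ is then
\[
\sum_me^{-at_m}\le\lfloor\sigma^2\rfloor+m_1n^{-c_1/2}+n^{-\delta}.
\]
The norm of a symmetric nonnegative matrix is at most its largest row sum, which gives the first assertion.

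If the rows are independent, condition on $\x_i$ to get $\Pr[\ip{\x_i}{\x_{i'}}>\sigma\epsilon\sqrt d\,\|\x_i\|]\le e^{-\epsilon^2d/2}$ for $i'\ne i$. With probability at least $1-e^{-\epsilon^2d/4}$, none of these events occurs. The computation in~\eqref{eq:distance} then gives $\|\x_i-\x_{i'}\|^2\ge2r(r-\sigma\epsilon\sqrt d)\ge\zeta d$ for all $i'\ne i$. Every row sum is therefore at most $1+n^{-\delta}$.

For Part c), the average of $\|\x_i-\x_{i'}\|^2$ over all $n^2$ pairs is at most $\frac2n\sum_i\|\x_i\|^2$. Testing $K_g$ on the all-ones vector and using Jensen's inequality, we get
\[
\|K_g\|\ge ne^{-2a(1+\delta)d}\ge n^{1-(1-2\delta)(1+\delta)}\ge n^\delta.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that each row has independent subgaussian coordinates of variance one, and that $n\le e^{cd}$. By Bernstein's inequality, the norm conditions in Parts b) and c) hold with probability $1-2e^{-cd}$. So, with this normalization, the correct constant in the threshold of~\cite[Theorem 3.3]{KR} is $1/2$. The term $\lfloor\sigma^2\rfloor$ is necessary for dependent rows, as one sees by repeating each of several independent random sign vectors $\lfloor\sigma^2\rfloor$ times.
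\end{remark}

\section{Application: Privately Releasing Kernel Ridge Regression Coefficients}
We use the model of~\cite{KR}. The matrix $X$ is public, and the vector $\y\in\{0,1\}^n$ is sensitive. A release mechanism fails to protect $\y$ if an attacker can compute, from $X$ and the released information, a vector $\hat\y$ with $d_H(\y,\hat\y)=o(n)$.

\paragraph{Kernel Ridge Regression Background.} Let $K\succeq0$ be the kernel matrix, and let $\lambda>0$ be the regularization parameter. The fitted function is $\sum_i\alpha_i^\star\kappa(\cdot,\x_i)$, where $\alpha^\star=(K+\lambda\I)^{-1}\y$. We say that a mechanism has {\em noise $\beta$} if its output $\tilde\alpha$ always satisfies $\|\tilde\alpha-\alpha^\star\|_\infty\le\beta$.

\paragraph{Reconstruction Attack from Noisy $\alpha^\star$.} The attack of~\cite{KR} rounds the vector $(K+\lambda\I)\tilde\alpha$. We instead use linear programming to find any $\z$ with
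\begin{equation}\label{eq:lp}
\z\in[0,1]^n,\qquad\|\tilde\alpha-(K+\lambda\I)^{-1}\z\|_\infty\le\beta,
\end{equation}
and round it to a nearest $\hat\y\in\{0,1\}^n$. The program is feasible, since $\y$ is a solution. The first bound below is that of~\cite[Lemma 4.1]{KR}, up to a constant. The second uses the constraint $\z\in[0,1]^n$ to discard the top eigenvalues.

\begin{lemma}\label{lem:attack}
For every $\y$, we have $d_H(\y,\hat\y)\le16\beta^2n(\|K\|+\lambda)^2$. If $K$ is fixed and $\y$ is uniform on $\{0,1\}^n$, then for every $m\in[n]$,
\[
\E\,d_H(\y,\hat\y)\le2\sqrt{mn}+4\beta n\,(s_m(K)+\lambda).
\]
\end{lemma}
\begin{proof}
Let $\bv=\z-\y$. By~\eqref{eq:lp}, $\bv=(K+\lambda\I)\e$ with $\|\e\|\le2\beta\sqrt n$. Every wrongly rounded coordinate has $|v_i|\ge1/2$. So $d_H(\y,\hat\y)$ is at most $4\|\bv\|^2$, which gives the first bound, and it is also at most $2\|\bv\|_1$.

Let $\bs$ have the coordinates $1-2y_i$. Since $\z\in[0,1]^n$, we have $\|\bv\|_1=\ip{\bv}{\bs}$ and $\|\bv\|\le\sqrt n$. Let $P$ project onto the span of $m$ leading eigenvectors of $K$. Then
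\[
\|\bv\|_1=\ip{\bv}{P\bs}+\ip{(\I-P)\bv}{\bs}\le\sqrt n\,\|P\bs\|+2\beta n\,(s_m(K)+\lambda).
\]
Finally, $\E\|P\bs\|^2=m$.
\end{proof}

\begin{proposition}
Let $X$ be $\sigma$-subgaussian for a constant $\sigma$. With probability at least $1-e^{-d}$ over $X$, the following hold.
\begin{enumerate}
\item[1)] Consider the polynomial kernel with constants $a,b\ge0$ and $p$. If the noise is $o\big(1/(d^p+d^{\lfloor p/2\rfloor}n+\lambda)\big)$, then $d_H(\y,\hat\y)=o(n)$ for every $\y$.
\item[2)] Consider the Gaussian kernel with $a=\Theta(1/d)$, and let $\ell\ge1$ be a constant with $d^{\ell-1}=o(n)$. If the noise is $o\big(1/(1+n/d^\ell+\lambda)\big)$, then $\E\,d_H(\y,\hat\y)=o(n)$ for a uniformly random $\y$ independent of $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
We work on the event of Theorem~\ref{thm:poly}a) with $u=d$. For Part 1, combine Theorem~\ref{thm:poly}b) with the first bound of Lemma~\ref{lem:attack}. For Part 2, combine Theorem~\ref{thm:rbf}a) with the second bound, taking $m=(\ell+1)d^{\ell-1}=o(n)$.
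\end{proof}

Part 2 concerns almost all sensitive vectors, while the attribute non-privacy of~\cite{KR} asks for success on each one. In exchange, for bounded $\lambda$ it tolerates noise that is larger by a factor of order $\min\{n,d^\ell\}$ than the spectral norm allows at this value of $a$. Neither part needs the public records of different individuals to be independent.

\end{document}
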